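\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\def\R{\mathbb{R}}
\def\E{\mathbb{E}}
\def\ox{\bar{x}}
\def\la{\langle}
\def\ra{\rangle}
\def\eps{\varepsilon}
\def\bd{\operatorname{bd}}

\begin{document}

\title{Optimality Conditions and Sharp Bounds on Ties for Generalized Multi-Source Weber Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Long, Nam, Tran and Van characterized the local optimal solutions of the generalized multi-source Weber problem when no demand point is tied between nearest sources. We remove this assumption and determine how many ties an optimal solution can have. The number of ties at a source is bounded independently of the data if and only if the gauge is smooth. The sharp bound is $n+1$ for smooth norms on $\R^n$, and the sharp dimension-free bound for the Euclidean norm is $4$. We also find the exact dimension-free bound for every $\ell_p$ norm with $1<p<\infty$. All these bounds are attained at global optimal solutions. Local optimality can be tested with $O(kmn)$ real operations for each fixed $1\le p<\infty$, where $k$ and $m$ count the sources and the demand points. For $p=\infty$, the test is coNP-complete already with two sources.
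\end{abstract}

\section{Introduction}

The multi-source Weber problem asks for $k$ sources that minimize the total distance from $m$ demand points to their nearest sources. For $k=1$ it is the convex Fermat--Weber problem. For $k\ge2$ it is nonconvex and is usually treated by local methods, so it is important to be able to recognize its local optimal solutions. The difficulty comes from \emph{ties}, that is, demand points with several nearest sources. Near a configuration with $t$ ties, the objective is a minimum of convex functions indexed by at least $2^t$ assignments.

Global and local solutions of the Euclidean problem were studied by Cuong, Thien, Yao and Yen \cite{CTYY1,CTYY2}. Long, Nam, Tran and Van \cite{LNTV} replaced the Euclidean norm by a Minkowski gauge. They showed that the global solution set is nonempty and compact. They also proved that a configuration \emph{without ties} is locally optimal exactly when each source solves the single-source problem for the points it attracts \cite[Theorem 3.9]{LNTV}. Later work carries this equivalence over to minimal time functions \cite{LNTT} and treats stability \cite{HLNY} and product constraints \cite{LN}. For $\ell_p$ distances, optimality conditions for a relaxed formulation with allocation variables appear in \cite{BCC}. With squared Euclidean distances, local solutions with distinct sources have no ties \cite{CYY}. In the Weber problem, however, ties occur even at global solutions, and the equivalence of \cite{LNTV} fails when ties are allowed.

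In this paper we characterize local optimal solutions with no assumption on ties. Our starting point is the standard observation that every nearest-source assignment must be tested. The main result is that, for a smooth gauge, this exponential family reduces to a number of tests per source that does not depend on the data, because an optimal source can have only a few ties. We prove sharp bounds on this number for smooth gauges, smooth norms and all $\ell_p$ norms with $1<p<\infty$. For example, a Euclidean source has at most four ties in any dimension, so at most sixteen inequalities per source decide local optimality. Conversely, no nonsmooth gauge admits a bound on ties. For the maximum norm there is no polynomial-time test unless $\mathrm P=\mathrm{NP}$. To our knowledge, no bounds of this kind were known for the Weber problem, even in the Euclidean case.

The closest methods come from the study of vertex degrees in Steiner minimal trees by Lawlor and Morgan \cite{LM} and Swanepoel \cite{Sw}. Their collapsing condition is the case $g=0$ of condition \eqref{adm} below. We borrow from them the use of diagonal dominance and of averaging over signs, as well as the hexagon and simplex configurations. The free vector $g$ changes the extremal problem: its Euclidean answer is $4$, whereas the Steiner degree is $3$.

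Section~\ref{s2} fixes the notation. Section~\ref{s3} gives a general optimality criterion and a construction of global solutions with prescribed ties. Section~\ref{s4} contains the results for smooth gauges, and Section~\ref{s5} those for nonsmooth gauges. Section~\ref{s6} closes with some remarks.

\section{Preliminaries}\label{s2}

We work in $\R^n$ with $n\ge2$. The Euclidean norm is $\|\cdot\|$, and $\mathbb B[a,r]$ is the closed Euclidean ball with center $a$ and radius $r$. Empty sums equal $0$, or $\{0\}$ for sums of sets. For the facts from convex analysis used below, see \cite{Ro}.

\begin{definition}
Let $F\subset\R^n$ be compact and convex with $0\in\operatorname{int}F$. Its \emph{gauge}, \emph{polar set} and \emph{asymmetry} are
\[
\rho_F(x)=\inf\{s\ge0\mid x\in sF\},\qquad
F^\circ=\{y\mid\la y,x\ra\le1\ \forall x\in F\},\qquad
\sigma_F=\max_{x\ne0}\frac{\rho_F(-x)}{\rho_F(x)}.
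\]
The gauge is \emph{smooth} if it is differentiable on $\R^n\setminus\{0\}$, or equivalently, if $F^\circ$ is strictly convex.
\end{definition}

With $\|F\|=\max_{x\in F}\|x\|$, we have $\rho_F(x)\ge\|x\|/\|F\|$. Moreover,
\[
\rho_F(x)=\max_{y\in F^\circ}\la y,x\ra,\qquad
\partial\rho_F(x)=\{y\in F^\circ\mid\la y,x\ra=\rho_F(x)\}.
\]
Thus $\partial\rho_F(0)=F^\circ$, while $\partial\rho_F(sx)=\partial\rho_F(x)\subset\bd F^\circ$ for $x\neq0$ and $s>0$. Every $y\in\bd F^\circ$ lies in $\partial\rho_F(v)$ for some extreme point $v$ of $F$.

Let $A=\{a^1,\dots,a^m\}$ be a set of $m\geq2$ distinct demand points, and let $1\le k\le m$. The \emph{generalized multi-source Weber problem} is
\begin{equation}\label{P}
\min\Big\{f_F(x)=\sum_{i=1}^m\min_{\ell=1,\dots,k}\rho_F(x^\ell-a^i)\ \Big|\ x=(x^1,\dots,x^k)\in\R^{nk}\Big\}.
\end{equation}
Let $L_i(x)$ be the set of indices $\ell$ that attain the $i$th minimum. For a given $\ox\in\R^{nk}$, put $K_{i\ell}=\partial\rho_F(\ox^\ell-a^i)$ and
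\[
C_\ell=\{i\mid L_i(\ox)=\{\ell\}\},\qquad
T_\ell=\{i\mid \ell\in L_i(\ox),\ |L_i(\ox)|\ge2\}.
\]
These sets index the \emph{private} and the \emph{tied} demand points of the source $\ox^\ell$. The hypothesis of \cite[Theorem 3.9]{LNTV} is that every $T_\ell$ is empty.

\begin{definition}
The \emph{tie number} $\tau(F)$ is the supremum of $|T_\ell|$ over all $A$ and $k$, all local optimal solutions $\ox$ of \eqref{P}, and all $\ell$. The same supremum over global optimal solutions is denoted by $\tau_g(F)$. Clearly $\tau_g(F)\le\tau(F)$.
\end{definition}

\section{Optimal Solutions with Tied Demand Points}\label{s3}

The two tools of this section apply to every gauge.

\subsection{Local Optimal Solutions}

For $J\subset\{1,\dots,m\}$, let $\varphi_J(z)=\sum_{i\in J}\rho_F(z-a^i)$. The next proposition is the usual criterion for a minimum of finitely many convex functions, written separately for each source.

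\begin{proposition}\label{crit}
For any $\ox\in\R^{nk}$, the following are equivalent:
\begin{enumerate}
\item[\rm(a)] $\ox$ is a local optimal solution of \eqref{P}.
\item[\rm(b)] For all $\ell$ and all $S\subset T_\ell$, the point $\ox^\ell$ minimizes $\varphi_{C_\ell\cup S}$, that is, $0\in\sum_{i\in C_\ell\cup S}K_{i\ell}$.
\item[\rm(c)] For all $\ell$ and all $d\in\R^n$,
\[
\Phi_\ell(d):=\sum_{i\in C_\ell}\rho_F'(\ox^\ell-a^i;d)+\sum_{i\in T_\ell}\min\{0,\rho_F'(\ox^\ell-a^i;d)\}\ge0.
\]
\item[\rm(d)] $f_F(x)\ge f_F(\ox)$ whenever $L_i(x)\subset L_i(\ox)$ for all $i$.
\end{enumerate}
\end{proposition}

\begin{proof}
(a)$\Rightarrow$(b): Put $J=C_\ell\cup S$, and obtain $x(z)$ from $\ox$ by replacing $\ox^\ell$ with $z$. For $i\notin J$, the set $L_i(\ox)$ contains an index other than $\ell$. Hence
\[
f_F(x(z))-f_F(\ox)\le\varphi_J(z)-\varphi_J(\ox^\ell).
\]
So $\ox^\ell$ is a local, and therefore global, minimizer of the convex function $\varphi_J$.

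(b)$\Rightarrow$(d): Choose $\ell(i)\in L_i(x)$ and put $J_\ell=\{i\mid\ell(i)=\ell\}$. Then $C_\ell\subset J_\ell\subset C_\ell\cup T_\ell$, so
$f_F(x)=\sum_\ell\varphi_{J_\ell}(x^\ell)\ge\sum_\ell\varphi_{J_\ell}(\ox^\ell)=f_F(\ox)$.

(d)$\Rightarrow$(a): By continuity, the inclusions in (d) hold for all $x$ near $\ox$.

(b)$\Leftrightarrow$(c): We have $\Phi_\ell(d)=\min_{S\subset T_\ell}\varphi'_{C_\ell\cup S}(\ox^\ell;d)$.
\end{proof}

\begin{example}
It is not enough to test the full attraction sets $C_\ell\cup T_\ell$. On a coordinate axis of the Euclidean plane, take $A=\{-2,-1,1,2\}$ and $\ox=(-2,0,2)$. Each source is optimal for the two points it attracts. Nevertheless, $f_F(-2,s,2)=2-|s|$ for $|s|\le1$, so $\ox$ is not locally optimal.
\end{example}

\subsection{Global Optimal Solutions}

Our lower bounds on ties rest on the following construction.

\begin{lemma}\label{real}
Let $\ox^1,\dots,\ox^k$ be distinct points, and let $A_0$ be a finite set containing none of them. Define $C_\ell$, $T_\ell$ and $K_{i\ell}$ with respect to $A_0$. Suppose that for each $\ell$ there is $g_\ell\in\R^n$ such that
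\begin{equation}\label{shift}
0\in g_\ell+F^\circ+\sum_{i\in C_\ell\cup S}K_{i\ell}\quad\text{for all }S\subset T_\ell.
\end{equation}
Then there is a finite set $A\supset A_0$, with the same tied points, for which $\ox$ is a global optimal solution of \eqref{P}.
\end{lemma}

\begin{proof}
Every $y\in\operatorname{int}F^\circ$ is the midpoint of two points of $\bd F^\circ$. Indeed, let $\lambda(e)=\max\{s\mid y+se\in F^\circ\}$ for $\|e\|=1$. The odd continuous function $\lambda(e)-\lambda(-e)$ has a zero, since the sphere is connected.

Choose $\delta>0$ so small that the balls $B_\ell=\mathbb B[\ox^\ell,\delta]$ are disjoint, miss $A_0$, and have the following property. If $x^\ell\in B_\ell$ for all $\ell$, then $L_i(x)\subset L_i(\ox)$ for all $a^i\in A_0$, and $x^\ell$ is the only nearest source of each point of $B_\ell$.

Let $f_0$ be the cost of $A_0$ at $\ox$. Choose an integer $N$ with $N\delta>\|F\|(f_0+1)$ and $g_\ell/(2N)\in\operatorname{int}F^\circ$ for all $\ell$. By the first paragraph, $g_\ell=N(y_\ell+y'_\ell)$, where $y_\ell\in\partial\rho_F(v_\ell)$ and $y'_\ell\in\partial\rho_F(v'_\ell)$ for some nonzero $v_\ell,v_\ell'$.

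For each $\ell$, add to $A_0$ the point $\ox^\ell$, together with $N$ points of the form $\ox^\ell-sv_\ell$ and $N$ points of the form $\ox^\ell-sv'_\ell$, where $s>0$. Take them distinct, within distance $\delta/2$ of $\ox^\ell$, and so close to it that $f_F(\ox)\le f_0+1$ for the resulting set $A$. The new points are private. For each $\ell$, the sum of their sets $K_{i\ell}$ contains $g_\ell+F^\circ$. Thus \eqref{shift} gives condition (b) of Proposition~\ref{crit}.

Now take any $x\in\R^{nk}$. If some $B_\ell$ contains no component of $x$, then $f_F(x)\ge2N(\delta/2)/\|F\|>f_F(\ox)$. Otherwise, after relabeling, $x^\ell\in B_\ell$ for all $\ell$, and Proposition~\ref{crit}(d) gives $f_F(x)\ge f_F(\ox)$.
\end{proof}

\section{Optimality Conditions for Smooth Gauges}\label{s4}

In this section $\rho_F$ is smooth. We first treat general gauges and then compute the bounds for the $\ell_p$ norms.

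\subsection{General Smooth Gauges}

\begin{definition}
A family $u_1,\dots,u_t\in\bd F^\circ$ is \emph{admissible} if there is $g\in\R^n$ such that
\begin{equation}\label{adm}
z_S:=-g-\sum_{i\in S}u_i\in F^\circ\quad\text{for all }S\subset\{1,\dots,t\}.
\end{equation}
\end{definition}

Each signed sum $\sum_i\eps_iu_i$ with $\eps_i=\pm1$ is a difference of two points $z_S$. Hence, when $\rho_F$ is a norm, admissibility implies
\begin{equation}\label{signs}
\sum_{i=1}^t\eps_iu_i\in2F^\circ\quad\text{for all }\eps\in\{\pm1\}^t.
\end{equation}
Conversely, \eqref{signs} gives \eqref{adm} with $g=-\frac12\sum_iu_i$.

\begin{lemma}\label{count}
An admissible family has $t\le(1+\sigma_F)n$ members. If $\rho_F$ is a norm, then $t\le n+1$.
\end{lemma}

\begin{proof}
Choose $v_j$ with $\rho_F(v_j)=1$ and $\nabla\rho_F(v_j)=u_j$. The matrix with entries $M_{ji}=\la u_i,v_j\ra$ has rank at most $n$ and unit diagonal. Since signed sums of the $u_i$ lie in $F^\circ-F^\circ$,
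\begin{equation}\label{rows}
\sum_i|M_{ji}|\le\rho_F(v_j)+\rho_F(-v_j)\le1+\sigma_F\quad\text{for all }j.
\end{equation}
So $M$ has at most $n$ nonzero eigenvalues, each of modulus at most $1+\sigma_F$. Therefore $t=\operatorname{trace}M\le(1+\sigma_F)n$.

Now let $\rho_F$ be a norm, and suppose that $t\ge n+2$. There is a relation $\sum_{i<t}\lambda_iu_i=0$ with $|\lambda_i|\le1$ for all $i<t$ and $\lambda_j=1$ for some $j<t$. Pairing it with $v_j$ and using \eqref{rows}, we get
\[
1\le\sum_{i<t,\ i\ne j}|M_{ji}|\le1-|M_{jt}|.
\]
Hence $M_{jt}=0$ and $\sum_{i<t}|M_{ji}|=2$. Choose signs with $\eps_iM_{ji}=|M_{ji}|$. By \eqref{signs}, the two distinct points $\frac12(\sum_{i<t}\eps_iu_i\pm u_t)$ lie in $F^\circ$. Both have inner product $1$ with $v_j$, so both belong to $\partial\rho_F(v_j)$. This contradicts smoothness.
\end{proof}

We now state the main characterization. For $a^i\ne\ox^\ell$, write $u_{i\ell}=\nabla\rho_F(\ox^\ell-a^i)$, and put
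\[
\bar g_\ell=\sum_{i\in C_\ell,\ a^i\ne\ox^\ell}u_{i\ell}.
\]
A source $\ox^\ell$ is \emph{repeated} if $\ox^\ell=\ox^r$ for some $r\ne\ell$.

\begin{theorem}\label{main}
Let $\rho_F$ be smooth. A point $\ox\in\R^{nk}$ is a local optimal solution of \eqref{P} if and only if the following hold for every $\ell$:
\begin{enumerate}
\item[\rm(a)] If $\ox^\ell$ is repeated, then $a^i=\ox^\ell$ for all $i\in T_\ell$.
\item[\rm(b)] If $\ox^\ell$ is not repeated and $\ox^\ell\notin A$, then $T_\ell=\emptyset$ and $\bar g_\ell=0$.
\item[\rm(c)] If $\ox^\ell$ is not repeated and $\ox^\ell\in A$, then $|T_\ell|\le(1+\sigma_F)n$ and
\begin{equation}\label{test}
-\bar g_\ell-\sum_{i\in S}u_{i\ell}\in F^\circ\quad\text{for all }S\subset T_\ell.
\end{equation}
\end{enumerate}
If $\rho_F$ is a norm, the bound in {\rm(c)} can be replaced by $n+1$. In all cases, $\tau(F)$ is at most the largest size of an admissible family.
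\end{theorem}

\begin{proof}
We rewrite Proposition~\ref{crit}(b) for a fixed $\ell$.

If $\ox^\ell$ is repeated, then $C_\ell=\emptyset$. Taking $S=\{i\}$ forces $a^i=\ox^\ell$ for each $i\in T_\ell$, and this is also sufficient. Here $|T_\ell|\le1$, and a one-member family $u_1$ is always admissible, with $g=-u_1$.

If $\ox^\ell$ is not repeated and lies outside $A$, the condition reads $\bar g_\ell+\sum_{i\in S}u_{i\ell}=0$ for all $S\subset T_\ell$. Since $u_{i\ell}\ne0$, this is equivalent to (b).

In the remaining case, exactly one demand point equals $\ox^\ell$. It is private and contributes the set $F^\circ$, so the condition is \eqref{test}. This makes $(u_{i\ell})_{i\in T_\ell}$ admissible, and Lemma~\ref{count} gives the bounds.
\end{proof}

To show that the bounds are sharp, we turn admissible families into global solutions.

\begin{lemma}\label{star}
If there is an admissible family of $t\ge2$ distinct vectors, then $\tau_g(F)\ge t$.
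\end{lemma}

\begin{proof}
Choose extreme points $v_i$ of $F$ with $\nabla\rho_F(v_i)=u_i$. They are distinct, so each point $a^i=-v_i$ is a vertex of the convex hull of $A_0=\{a^1,\dots,a^t\}$. Hence there is $y_i\in\bd F^\circ$ with $\la y_i,a^i-a^j\ra>0$ for all $j\ne i$. Choose $w_i$ with $\rho_F(w_i)=1$ and $\nabla\rho_F(w_i)=y_i$. Put $\ox^i=a^i+w_i$ for $i\le t$, and $\ox^{t+1}=0$. Then
\[
\rho_F(\ox^{t+1}-a^i)=\rho_F(\ox^i-a^i)=1,\qquad
\rho_F(\ox^i-a^j)\ge\la y_i,w_i+a^i-a^j\ra>1\quad(j\ne i).
\]
Thus the sources are distinct and lie outside $A_0$. There are no private points, $T_{t+1}=\{1,\dots,t\}$, and $T_i=\{i\}$ for $i\le t$. Condition \eqref{shift} holds with $g_i=-y_i$ for $i\le t$, and with $g_{t+1}$ equal to the vector $g$ in \eqref{adm}. Now apply Lemma~\ref{real}.
\end{proof}

\begin{theorem}\label{sharp}
The following hold in every dimension $n\ge2$.
\begin{enumerate}
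\item[\rm(a)] For a smooth norm, both $\tau(F)$ and $\tau_g(F)$ equal the largest size of a family in $\bd F^\circ$ satisfying \eqref{signs}. This number lies between $3$ and $n+1$.
\item[\rm(b)] Some smooth norm has $\tau_g(F)=n+1$.
\item[\rm(c)] For each integer $s\ge2$, some smooth gauge has $\tau_g(F)=\lfloor(1+\sigma_F)n\rfloor=sn$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Fix $u_1\in\bd F^\circ$ and move $u_2$ along $\bd F^\circ$ from $u_1$ to $-u_1$. At some position, $u_3=-u_1-u_2$ lies in $\bd F^\circ$. The signed sums of these three vectors are $0$ and $\pm2u_i$, so a largest admissible family has $t\ge3$ members.

Its members are distinct. Indeed, subfamilies are admissible, so $u_1=u_2$ would give $u_1\pm\frac12u_3\in F^\circ$, contrary to strict convexity. The claim follows from Lemma~\ref{count}, Theorem~\ref{main} and Lemma~\ref{star}.

(b) Let $u_0,\dots,u_n$ be Euclidean unit vectors with $\sum_iu_i=0$ and $\la u_i,u_j\ra=-1/n$ for $i\ne j$. The halves of their signed sums are the points $y_S=\sum_{j\in S}u_j$. We have $\la y_S,u_i\ra=1-(|S|-1)/n$ if $i\in S$, and $\la y_S,u_i\ra=-|S|/n$ otherwise. So either $y_S=\pm u_i$ or $|\la y_S,u_i\ra|<1$. For small $\eta>0$, each ellipsoid
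\[
E_i=\{y\mid(1-\eta)\la y,u_i\ra^2+\eta\|y\|^2\le1\}
\]
therefore contains every $y_S$ and has $u_i$ on its boundary. The body $F^\circ=\bigcap_iE_i$ is symmetric and strictly convex, and (a) applies.

(c) Fix $\sigma\in(s-1,s-1+1/n)$ and let $Q=[-1,\sigma]^n$. Then $-Q\subset\sigma Q$, and some translate $z+[0,s]^n$ lies in $\operatorname{int}Q$. Take for $F^\circ$ a strictly convex body close to $Q$ in the Hausdorff metric. For each standard basis vector $e_j$, choose $s$ distinct points of $\bd F^\circ$ close to $-e_j$. If these approximations are good enough, then $\sigma_F<s-1+1/n$, and the $sn$ chosen points satisfy \eqref{adm} with $g=-z$. Hence $sn\le\tau_g(F)\le(1+\sigma_F)n<sn+1$.
\end{proof}

\subsection{The $\ell_p$ Norms}

Let $1<p<\infty$ and $q=p/(p-1)$. For independent uniform signs $\eps_i$, put $\mu_t(q)=\E|\eps_1+\dots+\eps_t|^q$. The next lemma is a special case of the many-function form of Hanner's inequality discussed in \cite{JT}. We claim no novelty for it and include a direct proof.

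\begin{lemma}\label{rad}
For $1<q<2$ and $\alpha_1,\dots,\alpha_t\in\R$,
\[
\E\Big|\sum_{i=1}^t\eps_i\alpha_i\Big|^q\ge\frac{\mu_t(q)}t\sum_{i=1}^t|\alpha_i|^q.
\]
\end{lemma}

\begin{proof}
We may assume that $\alpha_i\ge0$ and $\sum_i\alpha_i^q=t$. It suffices to show that the left side does not increase when two coefficients $a>b$ are made equal with $a^q+b^q$ fixed. Indeed, among the minimizers of the left side, one with the least value of $\sum_i\alpha_i^{2q}$ must then be $(1,\dots,1)$.

After conditioning on the other signs, we need to consider
\[
\Psi=\sum_{\pm,\pm}|a\pm b\pm c|^q,\qquad c\ge0.
\]
Put $r=q-1\in(0,1)$, $\psi(z)=\operatorname{sgn}(z)|z|^r$ and $G(z)=\psi(z+c)+\psi(z-c)$. For $0<b<a$, put $x=a-b$, $y=a+b$ and
\[
D=(y+x)^r-(y-x)^r,\qquad P=(y+x)^r+(y-x)^r.
\]
Along the curve on which $a^q+b^q$ is constant,
\[
\frac{d\Psi}{db}=q(2a)^{-r}\big(DG(y)-PG(x)\big).
\]
We prove that $DG(y)\le PG(x)$ in three cases.

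\emph{Case $c\le x$.} Subadditivity of $z^r$ gives $G(y)-G(x)\le2(y-x)^r$ and $G(x)+G(y)\ge2(x+y)^r$. Hence
\[
PG(x)-DG(y)=(y-x)^r\big(G(x)+G(y)\big)-(y+x)^r\big(G(y)-G(x)\big)\ge0.
\]

\emph{Case $x\le c\le y$.} Concavity of $z^r$ gives $G(y)=(y+c)^r+(y-c)^r\le P$ and $G(x)=(c+x)^r-(c-x)^r\ge D$.

\emph{Case $y\le c$.} By scaling, let $c=1$. For $0<z<1$, the series $G(z)=2\sum_{j\text{ odd}}\binom rjz^j$ has positive coefficients. So $\theta\mapsto\log G(e^\theta)$ is convex on $(-\infty,0]$. Comparing its increments on two intervals of length $\log(y/x)$, we obtain
\[
\frac{G(y)}{G(x)}\le\frac{G(1)}{G(x/y)}=\frac{(2y)^r}{D}\le\frac PD.\qedhere
\]
\end{proof}

Let $q_5$ and $q_6$ be the roots in $(1,2)$ of
\[
10+5\cdot3^q+5^q=2^{q+4}\qquad\text{and}\qquad6\cdot2^q+3^q=17,
\]
respectively. Their existence and uniqueness are shown in the next proof. The conjugate exponents are $p_5\approx3.88$ and $p_6\approx7.20$. Define
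\[
\tau_p=\begin{cases}
\lfloor2^{p/(p-1)}\rfloor&\text{if }1<p\le2,\\
4&\text{if }2<p<p_5,\\
5&\text{if }p_5\le p<p_6,\\
6&\text{if }p_6\le p<\infty.
\end{cases}
\]

\begin{theorem}\label{lp}
Let $\rho_F=\|\cdot\|_p$ on $\R^n$, where $1<p<\infty$. Then $\tau_g(F)=\tau(F)\le\tau_p$. Equality holds for $n\ge\tau_p$ if $p\le2$, and for $n\ge2^{\tau_p}$ if $p>2$. For the Euclidean norm, the tie number is $3$ if $n\in\{2,3\}$ and $4$ if $n\ge4$.
\end{theorem}

\begin{proof}
By Theorem~\ref{sharp}(a), we seek the largest $t$ for which there are vectors with $\|u_i\|_q=1$ and $\|\sum_{i\le t}\eps_iu_i\|_q\le2$ for all signs.

Let $q\ge2$. As in \cite[Theorem 9]{Sw}, apply the inequalities
$\E|\sum_i\eps_i\alpha_i|^q\ge(\sum_i\alpha_i^2)^{q/2}\ge\sum_i|\alpha_i|^q$
to each coordinate. This gives $2^q\ge\E\|\sum_i\eps_iu_i\|_q^q\ge t$. The standard basis vectors attain $t=\lfloor2^q\rfloor$.

Let $1<q<2$. Applying Lemma~\ref{rad} to each coordinate gives $2^q\ge\mu_t(q)$. Conversely, index $2^t$ coordinates by $\omega\in\{\pm1\}^t$ and put $u_i(\omega)=2^{-t/q}\omega_i$. These are unit vectors, and every signed sum has norm $\mu_t(q)^{1/q}$. It remains to find the largest $t$ with $\mu_t(q)^{1/q}\le2$.

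By Jensen's inequality, $\mu_t(q)^{1/q}$ is nondecreasing in $t$, and it is strictly increasing in $q$ for $t\ge2$. Also,
\[
\mu_t(2)^{1/2}=\sqrt t,\qquad\mu_5(1)=\mu_6(1)=\tfrac{15}8<2,\qquad\mu_7(1)=\tfrac{35}{16}>2.
\]
So $t=4$ is always possible and $t=7$ never is. For $t=5,6$, the equation $\mu_t(q)=2^q$ has exactly one root in $(1,2)$, and $t$ is possible exactly when $q$ is at most this root. The roots are $q_5$ and $q_6$, because
\[
\mu_5(q)=\frac{10+5\cdot3^q+5^q}{16},\qquad
\mu_6(q)=\frac{15\cdot2^q+6\cdot4^q+6^q}{32}.
\]

Finally, let $q=2$ and $t=4$. The quantity $\|\sum_i\eps_iu_i\|^2$ is at most $4$ and has mean $4$, so it is constant. Multiplying it by $\eps_i\eps_j$ and averaging gives $\la u_i,u_j\ra=0$ for $i\ne j$. Thus $t=4$ requires $n\ge4$. The lower bound $3$ is in Theorem~\ref{sharp}(a).
\end{proof}

\begin{corollary}\label{cor}
Fix $1<p<\infty$ and let $\rho_F=\|\cdot\|_p$. A local optimal solution has at most $k\tau_p/2$ tied demand points in total. Local optimality of a given point can be decided with $O(kmn)$ exact real operations (arithmetic, powers and comparisons).
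\end{corollary}

\begin{proof}
Each tied point is counted in at least two sets $T_\ell$, which gives the first claim. All sets $C_\ell,T_\ell$ and vectors $u_{i\ell},\bar g_\ell$ can be computed with $O(kmn)$ operations. Reject the point if some $|T_\ell|>\tau_p$. Otherwise, Theorem~\ref{main} requires at most $2^{\tau_p}$ tests per source.
\end{proof}

\begin{example}
The Euclidean total of $2k$ ties is attained. Take the $k=16$ vertices of $[0,2]^4$ as sources and the $32$ edge midpoints as $A_0$. Each midpoint is tied between the two ends of its edge. The four gradients $u_{i\ell}$ at a source are orthonormal, so \eqref{shift} holds with $g_\ell=-\frac12\sum_{i\in T_\ell}u_{i\ell}$. Lemma~\ref{real} gives a global optimal solution with $32$ ties.
\end{example}

\section{Optimality Conditions for Nonsmooth Gauges}\label{s5}

We first show that smoothness is necessary for a bound on ties. We then examine the two nonsmooth norms used in the experiments of \cite{LNTV}.

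\subsection{Unbounded Numbers of Ties}

\begin{theorem}\label{nonsmooth}
If $\rho_F$ is not smooth, then for every $t\ge1$ some instance of \eqref{P} with $k=2$ has a global optimal solution with $t$ tied demand points. Consequently,
\[
\tau(F)<\infty\iff\tau_g(F)<\infty\iff\rho_F\text{ is smooth}.
\]
\end{theorem}

\begin{proof}
Let $V$ be the span of all differences $y-y'$ with $y,y'\in\partial\rho_F(w)$ for some $w\ne0$. Since $V\ne\{0\}$, there are $u,u'\in V\cap\bd F^\circ$ such that $u'$ is a negative multiple of $u$. Choose $\ox^1,\ox^2\in\bd F$ with $u\in\partial\rho_F(\ox^1)$ and $u'\in\partial\rho_F(\ox^2)$. Both subdifferentials lie in $V$. Also, $\la u',\ox^1\ra<0$ and $\la u,\ox^2\ra<0$, so $\ox^1\ne\ox^2$.

Put $\Delta(z)=\rho_F(\ox^1-z)-\rho_F(\ox^2-z)$. For $0<s<1$,
\[
\Delta(s\ox^1)\le(1-s)-\big(1-s\la u',\ox^1\ra\big)<0,
\]
and similarly $\Delta(s\ox^2)>0$. A ball with finitely many points removed is connected, so $\Delta$ has infinitely many zeros in every ball about $0$. By upper semicontinuity of $\partial\rho_F$, we can choose distinct zeros $a^1,\dots,a^t$ so close to $0$ that $K_{i\ell}\subset V-\frac1tF^\circ$ for all $i$ and $\ell$. Hence, for every $S\subset\{1,\dots,t\}$ and $\ell=1,2$, there is a point
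\[
b_{S\ell}\in V\cap\Big(F^\circ+\sum_{i\in S}K_{i\ell}\Big).
\]

Choose finitely many segments $[y_j-h_j,y_j+h_j]\subset\partial\rho_F(w_j)$, with $w_j\neq0$, such that the $h_j$ span $V$. For a large integer $N$, the set $N\sum_j[-h_j,h_j]$ contains every $-b_{S\ell}$. For each $\ell$ and $j$, add $N$ new demand points $\ox^\ell-sw_j$, with $s>0$ so small that they are private to $\ox^\ell$. With $g_\ell=-N\sum_jy_j$, we get
\[
-b_{S\ell}\in g_\ell+\sum_{i\in C_\ell}K_{i\ell}.
\]
So \eqref{shift} holds, and Lemma~\ref{real} proves the first assertion. The equivalences now follow from Theorem~\ref{main}.
\end{proof}

\subsection{The Taxicab and Maximum Norms}

For the Taxicab norm, separability gives a short test despite the unbounded number of ties.

\begin{proposition}\label{l1}
Let $\rho_F=\|\cdot\|_1$. Then $\ox$ is a local optimal solution if and only if
\[
2|C_\ell\cap H|+|T_\ell\cap H|\le|C_\ell|
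\]
for each $\ell$ and each of the $2n$ sets $H=\{i\mid\pm(a^i_j-\ox^\ell_j)>0\}$, $j=1,\dots,n$. This test takes $O(kmn)$ operations.
\end{proposition}

\begin{proof}
The point $\ox^\ell$ minimizes $\varphi_J$ exactly when each of its coordinates is a median, that is, when $2|J\cap H|-|J|\le0$ for all these $H$. Among the sets $J=C_\ell\cup S$, the left side is largest for $S=T_\ell\cap H$. Apply Proposition~\ref{crit}.
\end{proof}

\begin{theorem}\label{hard}
For $\rho_F=\|\cdot\|_\infty$ and rational data, with $n$ part of the input, deciding whether $\ox$ is a local optimal solution is coNP-complete. It remains coNP-hard for $k=2$ and polynomially bounded integer coordinates, even if $\ox$ is promised to be either globally optimal or not locally optimal.
\end{theorem}

\begin{proof}
A pair $(\ell,S)$ violating Proposition~\ref{crit}(b) certifies nonoptimality. It can be checked by linear programming, since each $K_{i\ell}$ is a convex hull of signed basis vectors. So the problem is in coNP.

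Given a simple graph with vertices $1,\dots,\nu$ and edge set $E$, and an integer $1\le W\le|E|$, it is NP-hard to decide whether some cut has more than $2W$ edges. This follows from the NP-hardness of unweighted maximum cut \cite{GJS} by taking two disjoint copies of a graph.

Work in $\R^{\nu+1}$ with basis $e_0,\dots,e_\nu$. Put $N=6|E|$, $R=10N^2$, $\ox^1=0$ and $\ox^2=Re_0$. The demand points are
\begin{itemize}
\item $\pm R(e_i-e_j)$ for $ij\in E$, which are tied;
\item $\pm s(e_1+\dots+e_\nu)$ for $s=1,\dots,W$, and $\pm se_0$ for $s=1,\dots,N$, which are private to $\ox^1$;
\item $Re_0+s(\pm e_0\pm e_1)$ for $s=1,\dots,N$ and all four sign choices, which are private to $\ox^2$.
\end{itemize}
For $v\ne0$, we have $\rho_F'(v;d)=\max\{\operatorname{sgn}(v_j)d_j\mid|v_j|=\|v\|_\infty\}$. Therefore
\[
\Phi_2(d)\ge N\big(|d_0+d_1|+|d_0-d_1|\big)-2|E||d_0|\ge0.
\]
With $\omega(d)=\max_{j\ge1}d_j-\min_{j\ge1}d_j$, the same formula gives
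\[
\Phi_1(d)=W\omega(d)-\sum_{ij\in E,\ d_id_j<0}\min\{|d_i|,|d_j|\}.
\]
The edges in this sum lie in one cut, and each term is at most $\omega(d)/2$. So $\Phi_1\ge0$ if every cut has at most $2W$ edges. If some cut is larger, its vector of signs makes $\Phi_1$ negative. By Proposition~\ref{crit}, $\ox$ is locally optimal exactly when every cut has at most $2W$ edges.

Finally, suppose that $\ox$ is locally optimal, and take any $x$. There are at most $8N$ private points, so $f_F(\ox)\le2|E|R+8N^2$. If some $\ox^\ell$ has no component of $x$ within maximum-norm distance $R/4$, then
\[
f_F(x)\ge2N(R/4-N)=3|E|R-2N^2\ge f_F(\ox).
\]
Otherwise, after relabeling, $\|x^\ell-\ox^\ell\|_\infty\le R/4$ for $\ell=1,2$. Since $N<R/4$, every private point keeps its nearest source. Proposition~\ref{crit}(d) again gives $f_F(x)\ge f_F(\ox)$. Thus $\ox$ is globally optimal.
\end{proof}

\section{Conclusion}\label{s6}

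We have characterized the local optimal solutions of the generalized multi-source Weber problem without the unique-nearest-source hypothesis of \cite{LNTV}. Smooth gauges are exactly those for which the number of ties at an optimal source is bounded. The bounds obtained are attained at global solutions, and for smooth $\ell_p$ norms they do not depend on the dimension. They rely on the demand points being distinct and unweighted, as in \eqref{P}: a demand point of weight $w$ at a source would replace $F^\circ$ by $wF^\circ$ in \eqref{test}. We leave open the sharp bounds for weighted problems and the least dimension in which $\tau_p$ is attained for $p\ne2$.

\begin{thebibliography}{99}

\bibitem{BCC} I. Bongartz, P. H. Calamai, A. R. Conn, A projection method for $l_p$ norm location-allocation problems, \emph{Math. Program.} 66 (1994), 283--312.

\bibitem{CTYY1} T. H. Cuong, N. V. Thien, J.-C. Yao, N. D. Yen, Global solutions of the multi-source Weber problem, \emph{J. Nonlinear Convex Anal.} 24 (2023).

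\bibitem{CTYY2} T. H. Cuong, N. V. Thien, J.-C. Yao, N. D. Yen, Local solutions of the multi-source Weber problem, \emph{Optimization} (2024).

\bibitem{CYY} T. H. Cuong, J.-C. Yao, N. D. Yen, Qualitative properties of the minimum sum-of-squares clustering problem, \emph{Optimization} 69 (2020), 2131--2154.

\bibitem{GJS} M. R. Garey, D. S. Johnson, L. Stockmeyer, Some simplified NP-complete graph problems, \emph{Theoret. Comput. Sci.} 1 (1976), 237--267.

\bibitem{HLNY} N. H. Hai, V. S. T. Long, N. M. Nam, N. D. Yen, Stability analysis of generalized multi-source Weber problems, arXiv:2609.16703.

\bibitem{JT} J. Jenkins, T. Tkocz, Complex Hanner's inequality for many functions, arXiv:2207.09122.

\bibitem{LM} G. Lawlor, F. Morgan, Paired calibrations applied to soap films, immiscible fluids, and surfaces or networks minimizing other norms, \emph{Pacific J. Math.} 166 (1994).

\bibitem{LN} V. S. T. Long, N. M. Nam, Generalized multi-source Weber problems with product constraint sets: theory and algorithms, arXiv:2612.45787.

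\bibitem{LNTT} V. S. T. Long, N. M. Nam, T. H. Tai, C. Tammer, The existence and stability of generalized multi-source Weber problems, arXiv:2607.27900.

\bibitem{LNTV} V. S. T. Long, N. M. Nam, T. Tran, N. T. T. Van, Qualitative analysis and adaptive boosted DCA for generalized multi-source Weber problems, arXiv:2409.13635 (version of September 2024).

\bibitem{Ro} R. T. Rockafellar, \emph{Convex Analysis}, Princeton University Press, 1970.

\bibitem{Sw} K. J. Swanepoel, Vertex degrees of Steiner minimal trees in $\ell_p^d$ and other smooth Minkowski spaces, \emph{Discrete Comput. Geom.} 21 (1999), 437--447; arXiv:0803.0443.

\end{thebibliography}

\end{document}
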